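\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rp}{\mathbb{R}^k_{>0}}
\newcommand{\Rn}{\mathbb{R}^k_{\geq 0}}

\title{Maximum Vectors under Randomized Lies: A Tight Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the strategic \emph{Maximum Vector problem} of Angel and Bampis. Each agent owns a private $k$-dimensional vector, the nondominated vectors are to be selected, and only selected agents pay. Payments are vectors and must be individually rational. For instances without ties, Angel and Bampis give a mechanism in which no single lie dominates the truth. We determine exactly how much of this result survives when agents may lie at random and compare expected utility vectors. Suppose that every vector must be covered within a factor $\alpha\geq1$ by a selected one, and that no selected vector may be beaten by more than a factor $\beta\geq1$ in every coordinate. A mechanism that resists randomized lies exists \emph{if and only if $\alpha\beta\geq k$}. The lower bound holds for two agents and for randomized mechanisms whose guarantee always holds. It is matched by a deterministic greedy mechanism that allows ties. We also consider Pareto curves, where solutions are overlapping sets of agents. There $(\alpha,\beta)=(1,k)$ remains achievable, but in the worst case $\beta=\Omega(k/(\log\alpha\log\log\alpha))$ for $\alpha\geq4$, and $\beta=1$ is impossible for every $\alpha$ as soon as $k\geq2$.
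\end{abstract}

\section{Introduction}

When the input of an algorithm is held by selfish agents, payments can be used to make them reveal it \cite{NR}. The basic example is Vickrey's auction \cite{Vickrey}. It finds the largest of $n$ private numbers by charging the winner the lowest bid with which she would still have won.

Angel and Bampis \cite{AB} extended this auction from numbers to vectors. Agent $i$ has a private value $v_i\in\Rp$ for being selected, measured on $k$ criteria that have no common unit. Their mechanism selects all the nondominated bids. A winner pays a \emph{reference point} below her bid, that is, a minimal corner of the region which the other bids leave undominated. Utilities are now vectors, and the mechanism is called truthful if no false bid gives a utility that dominates the truthful one.

This guarantee compares the truth with one lie at a time. As an example, let $k=2$, let an agent have the value $(9,9)$, and let her only opponent bid $(10,10)$. By telling the truth she loses and gets $(0,0)$. By bidding $(11,1)$ she wins, pays $(10,0)$ and gets $(-1,9)$. By bidding $(1,11)$ she gets $(9,-1)$. Neither lie dominates the truth. However, if she tosses a fair coin between the two, her expected utility is $(4,4)$, which is better on both criteria. If the same auction is held twice, she does not even need the coin.

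Nothing of this kind happens with scalar utilities, where a lottery is never better than the best bid in its support. With vectors, resistance to randomized lies is a stronger requirement, and it is the one used in Shapley's equilibrium for games with vector payoffs \cite{Shapley}. We call it \emph{mixed truthfulness}. In this paper we ask how close to the set of maximum vectors a mixed truthful mechanism can get. It may err in two ways. It may omit a nondominated vector, provided that a selected one covers it within a factor $\alpha$. It may also select a dominated vector, provided that no other vector beats it by more than a factor $\beta$ in every coordinate.

\emph{Previous works} The closest work is \cite{AB}. It shows that the exact set of maximum vectors cannot be selected truthfully when ties are possible, that it can when the agents have distinct values in each coordinate, and that the payments are then forced. Only deterministic lies are considered there. We know of no earlier bound for randomized lies in this model.

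Incentive compatibility for incomplete preferences has been studied under Knightian uncertainty \cite{LRS}, and pure and mixed incentive compatibility are known to differ for maxmin agents (see \cite{LY}). These works do not concern the selection of a Pareto set.

Our covering condition is the approximate Pareto set of Papadimitriou and Yannakakis \cite{PY}. Without incentives, Bazgan et al.\ \cite{BRTV} show that the optima of weighted sums approximate $k$-objective minimization problems within a factor $k+\varepsilon$, and that they give no comparable guarantee for maximization, which is our setting. Like them, we weight each coordinate by the inverse of a given vector. The link between such weights and the Nash product \cite{Nash} is familiar from proportional fairness \cite{Kelly}. One of our lower bounds uses the averaging argument of hat puzzles, which were applied to auctions in \cite{Hats}.

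\emph{Our contribution} All our results concern individually rational mechanisms in which only selected agents pay, as in \cite{AB}. We show that a mixed truthful $(\alpha,\beta)$-mechanism for the Maximum Vector problem exists if and only if
\[
\alpha\beta\geq k
\]
(Theorems~\ref{th-lower} and~\ref{th-nash}). So for $k\geq2$ no choice of payments makes the selection rule of \cite{AB} mixed truthful, and the unavoidable loss is exactly the dimension. The lower bound does not rely on ties. For deterministic mechanisms it is already forced by a fair coin between two bids that are arbitrarily close to the truth. Our mechanism attains every point of the curve $\alpha\beta=k$, in time polynomial in both $n$ and $k$. For two agents, its selection rule is the only optimal deterministic one, apart from boundary cases.

We then consider the computation of Pareto curves, which is one of the motivations of \cite{AB}. The pair $(1,k)$ is still achievable for every family of solutions (Theorem~\ref{th-curve}), but the trade-off changes completely. With five agents and two criteria, $\beta=1$ is impossible for every $\alpha$ (Theorem~\ref{th-five}). Even if all solutions are pairs of agents, reaching $\beta=k/t$ can require $\alpha=2^{\Omega(t/\log t)}$ for large $t$ (Theorem~\ref{th-exp}), whereas $\alpha=t$ suffices for maximum vectors. We do not determine the exact trade-off for Pareto curves.

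\section{Problem definition}

Coordinates are written as superscripts. For $x,y\in\mathbb{R}^k$, we write $x\succeq y$ if $x^l\geq y^l$ for all $l$, and $x\succ y$ ($x$ \emph{dominates} $y$) if moreover $x\neq y$. We write $x\gg y$ ($x$ \emph{strongly dominates} $y$) if $x^l>y^l$ for all $l$. The sets of maximal and minimal elements of a set $S$ are $MAX(S)$ and $MIN(S)$. The unit vectors are $e_1,\dots,e_k$, and $\one=(1,\dots,1)$. For $x\in\Rn$ and $y\in\Rp$ we put
\[
\sigma(x,y):=\sum_{l=1}^k \frac{x^l}{y^l}.
\]

There is a set $N$ of $n\geq2$ agents. Agent $i$ has a private vector $v_i\in\Rp$ and submits a bid $b_i\in\Rp$. The profile of bids is $B=(b_{-i},b_i)$. A public family $\mathcal F$ of nonempty subsets of $N$ describes the \emph{solutions}, and the value of $T\in\mathcal F$ is $b(T):=\sum_{i\in T}b_i$. In the \emph{Maximum Vector problem} the solutions are the singletons. In the \emph{Pareto Curve problem} $\mathcal F$ is arbitrary; for instance, agents may be edges and solutions may be paths. A mechanism selects a set of agents.

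\begin{definition}
Let $\alpha,\beta\geq1$. For a profile $B$, a set $A\subseteq N$ is
\begin{itemize}
\item \emph{$\alpha$-covering} if for every solution $T$ there is a solution $T'\subseteq A$ with $\alpha\, b(T')\succeq b(T)$ (we say that $T'$ \emph{covers} $T$);
\item \emph{$\beta$-sound} if every $i\in A$ belongs to a solution $T$ such that no solution $T'$ satisfies $b(T')\gg\beta\, b(T)$.
\end{itemize}
An \emph{$(\alpha,\beta)$-mechanism} always selects a set that is $\alpha$-covering and $\beta$-sound. If it is randomized, this must hold with probability one.
\end{definition}

For singletons, selecting $MAX(B)$ gives $\alpha=\beta=1$, and so does selecting all the vectors that are not strongly dominated. These are the two rules studied in \cite{AB}.

Let $x_i(B)$ be the probability that agent $i$ is selected, and let $p_i(B)\in\mathbb{R}^k$ be her expected payment. An agent who is not selected pays and receives nothing. The utility of agent $i$ is
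\[
u_i(B):=x_i(B)\,v_i-p_i(B).
\]

\section{Preliminaries}

\begin{definition}[multiobjective individual rationality \cite{AB}]
A mechanism satisfies the \emph{MIR constraint} if $p_i(B)\preceq x_i(B)\,b_i$ for all $i$ and $B$.
\end{definition}

All mechanisms in this paper are required to satisfy this constraint.

\begin{definition}[mixed truthfulness]
Fix $i$, $v_i$ and $b_{-i}$. A lottery that bids $y_s$ with probability $\pi_s$, for $1\leq s\leq r$, is \emph{profitable} if
\[
\sum_s\pi_s\,u_i(b_{-i},y_s)\succ u_i(b_{-i},v_i).
\]
A mechanism is \emph{mixed truthful} if no lottery is ever profitable. It is \emph{truthful} if no lottery with $r=1$ is ever profitable.
\end{definition}

The second notion is the truthfulness of \cite{AB}. Following that paper, a profile has the \emph{DV property} (distinct values) if no two agents agree in any coordinate.

We say that agent $i$ \emph{wins} at $B$ if $x_i(B)>0$. For an $(\alpha,\beta)$-mechanism, the set of winners is a union of $\alpha$-covering and $\beta$-sound sets, so it has both properties too. Given $b_{-i}$, the \emph{winning region} of $i$ is
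\[
C_i:=\{y\in\Rp : x_i(b_{-i},y)>0\}.
\]
The next three lemmas show that mixed truthfulness essentially amounts to the convexity of these regions.

\begin{lemma}\label{lem-hull}
In a mixed truthful mechanism, every vector that strongly dominates a convex combination of points of $C_i$ belongs to $C_i$.
\end{lemma}
\begin{proof}
Let $z\gg\sum_s\theta_sy_s$ with $y_s\in C_i$, and assume that $z\notin C_i$. If $v_i=z$, the truthful utility is $\vec 0$. Put $q_s:=x_i(b_{-i},y_s)>0$, and bid $y_s$ with probability $\gamma\theta_s/q_s$, where $\gamma>0$ normalizes the sum to one. By the MIR constraint, the bid $y_s$ gives a utility $\succeq q_s(z-y_s)$. The expected utility is thus $\succeq\gamma(z-\sum_s\theta_sy_s)\gg\vec0$, and the lottery is profitable.
\end{proof}

For deterministic mechanisms, a much smaller class of lies has the same effect. The proof is in the Appendix.

\begin{lemma}\label{lem-coin}
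Let $\varepsilon>0$. The conclusion of Lemma~\ref{lem-hull} holds for every deterministic mechanism in which it is never profitable to toss a fair coin between two (possibly equal) bids lying between $v_i/(1+\varepsilon)$ and $(1+\varepsilon)v_i$.
\end{lemma}

A set $D\subseteq\Rn$ is an \emph{upper set} if $y\in D$ and $z\succeq y$ imply $z\in D$. If $D$ is closed and $y\in D$, then some point of $MIN(D)$ lies below $y$: minimize the sum of the coordinates over $\{p\in D:p\preceq y\}$.

\begin{lemma}\label{lem-pay}
For each agent $i$, let $D_i\subseteq\Rn$ be a closed upper set that depends only on $b_{-i}$. Select $i$ if and only if $b_i\in D_i$, and in that case charge her some $p_i\in MIN(D_i)$ with $p_i\preceq b_i$. This mechanism satisfies the MIR constraint and is truthful. If the sets $D_i$ are convex, it is mixed truthful.
\end{lemma}
\begin{proof}
The MIR constraint is immediate, so the truthful utility $u$ satisfies $u\succeq\vec0$. Consider a profitable lottery. It wins with some probability $\pi>0$. Let $\bar p$ be its expected payment conditional on winning. If the lottery is a single bid, or if $D_i$ is convex, then $\bar p\in D_i$.

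We have $\pi(v_i-\bar p)\succ u\succeq\vec0$. Hence $v_i\succ\bar p$, so $v_i\in D_i$ and $u=v_i-p$ for some $p\in MIN(D_i)$. But then
\[
v_i-\bar p\succeq\pi(v_i-\bar p)\succ v_i-p,
\]
which gives $p\succ\bar p$. This contradicts the minimality of $p$.
\end{proof}

\section{Impossibility results}

The mechanisms in this section may be randomized. We start with the Maximum Vector problem.

\begin{theorem}\label{th-lower}
For every $n\geq2$, a mixed truthful $(\alpha,\beta)$-mechanism for the Maximum Vector problem satisfies $\alpha\beta\geq k$.
\end{theorem}
\begin{proof}
Let $b_2=\one$, and let $b_j\ll\one$ for $j>2$. For $\eta>0$, no other bid covers $y_l:=\alpha e_l+\eta\one$, so $y_l\in C_1$ for all $l$. Let $z\in\Rp$ have coordinate sum $S>\alpha$. If $\eta$ is small enough, then
\[
\sum_l\frac{z^l}{S}\,y_l=\frac{\alpha}{S}\,z+\eta\one\ll z .
\]
Lemma~\ref{lem-hull} therefore gives
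\begin{equation}\label{eq-half}
\sigma(z,\one)>\alpha\ \Longrightarrow\ z\in C_1 .
\end{equation}
If $\alpha\beta<k$, choose $z=t\one$ with $\alpha/k<t<1/\beta$. Agent 1 wins with the bid $z$ although $b_2\gg\beta z$. This contradicts soundness.
\end{proof}

We will see in Section~\ref{sec-nash} that there is no other obstruction for maximum vectors. When solutions overlap there are stronger ones. Convexity can force the rejection of one agent, which makes a second agent indispensable, and convexity then applies to her in turn.

\begin{theorem}\label{th-five}
Let $k\geq2$, $n=5$ and $\mathcal F=\{\{1,2\},\{1,3\},\{4\},\{5\}\}$. A mixed truthful $(\alpha,\beta)$-mechanism satisfies $\alpha(\beta-1)\geq1/44$. In particular, none exists with $\beta=1$.
\end{theorem}
\begin{proof}
We give the proof for $k=2$. For larger $k$, repeat the second coordinate of every vector below. Assume that $\beta=1+\varepsilon$ with $0\leq\varepsilon<1/(44\alpha)$. Put $\theta:=1/(11\alpha)$, so that $\theta/2>2\varepsilon$. Choose $L>16\alpha$ so large that
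\begin{equation}\label{eq-L}
(1+\varepsilon-\theta/2)L+7\beta<(1-\varepsilon)L,
\end{equation}
and let
\[
b_2=(1,L),\quad b_3=(L,1),\quad b_4=(8,\beta(L+7)),\quad b_5=(\beta(L+7),8).
\]

First let $b_1=(9,1)$. The solutions $\{1,2\}$ and $\{1,3\}$ have the values $(10,L+1)$ and $(L+9,2)$. We claim that agent 4 does not win. If she bid $y:=(11\alpha,L/2)$, then $\{1,2\}$ would fail to cover her in the first coordinate, and $\{1,3\}$ and $\{5\}$ would fail in the second. Hence $y\in C_4$. Suppose that $b_4\in C_4$ as well. By (\ref{eq-L}),
\[
(1-\theta)b_4+\theta y\ll z:=(9,(1-\varepsilon)L),
\]
so $z\in C_4$ by Lemma~\ref{lem-hull}. But $\beta z\ll(10,L+1)$, which contradicts soundness. This proves the claim.

Since $8\alpha<L+1$, neither $\{1,3\}$ nor $\{5\}$ covers $\{1,2\}$. As agent 4 does not win, the solution $\{1,2\}$ has to cover itself. So agent 1 wins with the bid $(9,1)$.

The symmetric argument shows that she also wins with $(1,9)$. By Lemma~\ref{lem-hull} she wins with $(6,6)$. Her two solutions then have the values $(7,L+6)$ and $(L+6,7)$. We have $b_4\gg\beta(7,L+6)$ and $b_5\gg\beta(L+6,7)$, which contradicts soundness.
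\end{proof}

The next bound applies to large values of $\beta$. We build a chain of solutions, each twice as good as the previous one on one criterion, and show that the whole chain is rejected. We cannot force these rejections one after another, because a change in one bid may alter the outcome of every other agent. Instead we draw all the bids at random.

\begin{theorem}\label{th-exp}
Let $c\geq1$ be an integer and let $d=\lceil\ln(2c)\rceil$. There is a family $\mathcal F$ of pairs, on $O(kcd)$ agents, for which every mixed truthful $(\alpha,\beta)$-mechanism with $\alpha<2^c$ satisfies
\[
\beta>\frac{k}{4cd}.
\]
\end{theorem}
\begin{proof}
There are levels $s=0,\dots,c$. Level $s$ contains $k$ \emph{partners}, denoted by $(s,1),\dots,(s,k)$, and some \emph{players}: $k$ of them if $s=0$, and $kd$ otherwise. A solution consists of one player and one partner of the same level.

Assume that $\alpha<2^c$ and $4\beta cd\leq k$. Put $m:=\lfloor2\beta\rfloor+1$ and $L:=2\alpha\beta(2^c+1)$. Choose $\eta>0$ such that
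\begin{equation}\label{eq-eta}
3\beta\eta\leq1-2\beta/m\qquad\mbox{and}\qquad\alpha(1+2\eta)\leq2^c .
\end{equation}
Each player has a \emph{color} in $\{1,\dots,k\}$. The bids are
\[
\begin{array}{ll}
2^se_l+\eta\one & \mbox{for a player of level $s$ and color $l$,}\\[2pt]
L^{c+1-s}(\one-e_l)+\eta\one & \mbox{for the partner $(s,l)$.}
\end{array}
\]
Level 0 has one player of each color. All the other colors are drawn independently and uniformly. A color is \emph{present} at a level if some player of that level has it. A player of level $s\geq1$ is \emph{lucky} if she wins and her color is present at level $s-1$.

\medskip\noindent
\emph{Step 1. Fix a player $i$ of level $s\geq1$ and the colors of all the other players. Then at most $2\beta$ colors make $i$ lucky.}

Otherwise there is a set $J$ of exactly $m$ such colors. By Lemma~\ref{lem-hull}, player $i$ also wins with the bid
\[
z:=\frac{2^s}{m}\sum_{l\in J}e_l+2\eta\one .
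\]
Suppose that she bids $z$, and let $w$ be the value of any of her solutions $\{i,(s,l)\}$. For $h\neq l$ we have
\[
\beta w^h\leq\beta\,(L^{c+1-s}+2^c+1)\leq2\beta L^{c+1-s}\leq L^{c+2-s}.
\]
If $l\in J$, then (\ref{eq-eta}) gives $\beta w^l=\beta(2^s/m+3\eta)\leq2^{s-1}$. Take a player of level $s-1$ and color $l$, together with the partner $(s-1,l)$. Their value exceeds $2^{s-1}$ in coordinate $l$ and exceeds $L^{c+2-s}$ in the other coordinates. So it strongly dominates $\beta w$.

If $l\notin J$, then $\beta w^l=3\beta\eta<1$. Take the player of level 0 and color $l$, together with the partner $(0,l)$. Their value exceeds $1$ in coordinate $l$ and exceeds $L^{c+1}$ in the others. Again it strongly dominates $\beta w$.

Thus soundness fails for player $i$, a contradiction.

\medskip\noindent
\emph{Step 2. For some coloring, there is a color that is present at every level and is held by no winning player of levels $1,\dots,c$.}

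By Step 1, each player of these levels is lucky with probability at most $2\beta/k$. The expected number of lucky players is therefore at most $ckd\cdot2\beta/k\leq k/2$. The expected number of colors that are absent from some level is at most
\[
ck(1-1/k)^{kd}<cke^{-d}\leq k/2 .
\]
For some coloring, these two numbers add up to less than $k$. Some color $l$ is then present at every level and is held by no lucky player. A winning player of color $l$ and level $s\geq1$ would be lucky, so there is none.

\medskip\noindent
\emph{Step 3. For this coloring, the set of winners is not $\alpha$-covering.}

Let $T$ consist of a player of level $c$ and color $l$, and the partner $(c,l)$. Then $b(T)^l>2^c$, and $b(T)^h>L$ for $h\neq l$. Let $T'$ be a solution made of winners, and let $(s,h)$ be its partner. If $h\neq l$, then
\[
\alpha\,b(T')^h\leq\alpha(2^c+1)\leq L<b(T)^h .
\]
If $h=l$, then by Step 2 the player of $T'$ has level 0 or has a color other than $l$. Hence
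\[
\alpha\,b(T')^l\leq\alpha(1+2\eta)\leq2^c<b(T)^l .
\]
In both cases $T'$ does not cover $T$. This contradiction proves the theorem.
\end{proof}

Taking $c=\lfloor\log_2\alpha\rfloor+1$ gives $\beta=\Omega(k/(\log\alpha\log\log\alpha))$ for $\alpha\geq4$.

The three theorems remain true under either of two weaker hypotheses. First, their proofs use incentives only through Lemma~\ref{lem-hull}. They therefore apply to deterministic mechanisms that only resist the coin tosses of Lemma~\ref{lem-coin}.

Second, they apply when mixed truthfulness and the $(\alpha,\beta)$ guarantee are required only at profiles with the DV property, which is the setting of the main positive result of \cite{AB}. Indeed, Lemma~\ref{lem-hull} uses mixed truthfulness only at the profile $(b_{-i},z)$. Each proof uses finitely many profiles, and each strong domination or failure to cover in it is given by strict inequalities. We may thus add to all the vectors of agent $i$ one small generic vector $\xi_i$. The proofs are unchanged, and all their profiles now have the DV property.

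\section{A mechanism for the Maximum Vector problem}\label{sec-nash}

We now present, for each $\alpha\in[1,k]$, a mechanism $\mathcal N_\alpha$ that matches Theorem~\ref{th-lower}. Formula (\ref{eq-half}) suggests letting a bid $b_j$ eliminate a bid $b_i$ when $\sigma(b_i,b_j)<\alpha$. If every bid could eliminate every other, the covering errors would multiply along chains of eliminations. So only selected bids will be allowed to eliminate. This creates a new difficulty: the set of agents that $i$ has to face now depends on her own bid, and her winning region might not be convex. Scanning the bids in the order of their Nash products removes this dependence. The mechanism is described in Algorithm~\ref{alg}.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE Sort the agents by nonincreasing $\prod_l b_i^l$, breaking ties by index.
\STATE Start with $A=\emptyset$ and scan the agents in this order. Add $i$ to $A$ if $\sigma(b_i,b_j)\geq\alpha$ for every $j$ already in $A$.
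\STATE For each $i\in A$, let $A_{-i}$ be the result of Steps 1 and 2 on $N\setminus\{i\}$.
\STATE Select $A$. Charge each $i\in A$ the vector
$p_i=\dfrac{\alpha}{\min_{j\in A_{-i}}\sigma(b_i,b_j)}\;b_i$.
\end{algorithmic}
\caption{\label{alg}The mechanism $\mathcal N_\alpha$.}
\end{algorithm}

We define $A_{-i}$ in the same way for $i\notin A$. This set is nonempty and depends only on $b_{-i}$. Let
\[
D_i:=\{y\in\Rn:\sigma(y,b_j)\geq\alpha\mbox{ for all }j\in A_{-i}\}.
\]

\begin{lemma}\label{lem-region}
Agent $i$ is selected by $\mathcal N_\alpha$ if and only if $b_i\in D_i$.
\end{lemma}
\begin{proof}
The scans with and without $i$ coincide until $i$ is reached. So $i$ is selected if and only if $\sigma(b_i,b_j)\geq\alpha$ for every $j\in A_{-i}$ that precedes her. If $j$ comes after $i$, the inequality of arithmetic and geometric means gives
\[
\sigma(b_i,b_j)\geq k\Big(\prod_l b_i^l\Big/\prod_l b_j^l\Big)^{1/k}\geq k\geq\alpha .
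\]
The remaining constraints of $D_i$ therefore hold automatically.
\end{proof}

\begin{theorem}\label{th-nash}
For $1\leq\alpha\leq k$, $\mathcal N_\alpha$ is a deterministic mixed truthful $(\alpha,k/\alpha)$-mechanism for the Maximum Vector problem, on all profiles. It satisfies the MIR constraint, its payments are nonnegative, and it uses $O(kn^3)$ arithmetic operations. Moreover, $\mathcal N_1$ selects every nondominated bid, and $\mathcal N_k$ selects only nondominated bids.
\end{theorem}
\begin{proof}
The set $D_i$ is a closed convex upper set. If $i$ is selected, Lemma~\ref{lem-region} gives $\vec0\preceq p_i\preceq b_i$. The vector $p_i$ satisfies all the constraints $\sigma(y,b_j)\geq\alpha$ of $D_i$, and one of them with equality. That constraint has positive coefficients, so $p_i\in MIN(D_i)$. Lemma~\ref{lem-pay} now gives the MIR constraint and mixed truthfulness.

If $i$ is rejected, then $\sigma(b_i,b_j)<\alpha$ for some $j\in A$. Each term of this sum is less than $\alpha$, so $\alpha b_j\gg b_i$. Hence $A$ is $\alpha$-covering. For $\alpha=1$, every rejected bid is dominated.

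Let $\beta=k/\alpha$, and suppose that $i\in A$ and $b_h\succ\beta b_i$ for some agent $h$. Then $b_h\succ b_i$, so $h$ precedes $i$. Every $j\in A$ that precedes $h$ satisfies $\sigma(b_h,b_j)\geq\sigma(b_i,b_j)\geq\alpha$. So $h$ is selected. But $\sigma(b_i,b_h)<k/\beta=\alpha$, so $i$ is rejected, a contradiction. Hence $A$ is $\beta$-sound. For $\alpha=k$, no selected bid is dominated.

Finally, there are at most $n+1$ scans, and each takes $O(kn^2)$ operations.
\end{proof}

If $\alpha\beta\geq k$, then $\mathcal N_{\min\{\alpha,k\}}$ is an $(\alpha,\beta)$-mechanism. Theorems~\ref{th-lower} and~\ref{th-nash} thus determine all the achievable pairs. For $k=1$ and distinct bids, $\mathcal N_1$ is Vickrey's auction. The next proposition shows that the test in Step 2 is forced.

\begin{proposition}
Let $n=2$ and $\alpha\beta=k$. Every deterministic mixed truthful $(\alpha,\beta)$-mechanism for the Maximum Vector problem selects agent 1 if $\sigma(b_1,b_2)>\alpha$, and rejects her if $\sigma(b_1,b_2)<\alpha$.
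\end{proposition}
\begin{proof}
After rescaling the coordinates we may assume that $b_2=\one$. The first statement is then (\ref{eq-half}). Suppose that $y\in C_1$ has coordinate sum $S<\alpha$. Choose $\theta\in(0,1)$ with $\theta y\ll\one/(2\beta)$, and then $\delta\in(0,1/2)$ with $\delta\alpha<\theta(\alpha-S)$. Put
\[
w:=\frac{1-\delta}{\beta}\,\one,\qquad y':=\frac{w-\theta y}{1-\theta}.
\]
The vector $y'$ is positive, and its coordinate sum is $((1-\delta)\alpha-\theta S)/(1-\theta)>\alpha$. So $y'\in C_1$ by (\ref{eq-half}). Since $w=\theta y+(1-\theta)y'$, Lemma~\ref{lem-hull} shows that agent 1 wins with the bid $(1-\delta/2)\one/\beta$. This contradicts soundness.
\end{proof}

\section{A mechanism for the Pareto Curve problem}

We finally show that one end of the trade-off survives for every family of solutions. We extend the reference points of \cite{AB} to this setting and take their convex hull. We make no claim about running time here.

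\begin{theorem}\label{th-curve}
For every family $\mathcal F$, there is a truthful $(1,1)$-mechanism and there is a mixed truthful $(1,k)$-mechanism. Both are deterministic, satisfy the MIR constraint and have nonnegative payments.
\end{theorem}
\begin{proof}
Let $W_i$ be the set of vectors $y\in\Rn$ for which there is a solution $T\ni i$ such that no solution $T'\not\ni i$ satisfies $b(T')\gg y+b(T\setminus\{i\})$. This set depends only on $b_{-i}$. It is obtained from conditions of the form $y^l\geq a$ by finitely many unions and intersections. So it is a finite union of orthants $t+\Rn$. It follows that $W_i$ and its convex hull are closed upper sets. The two mechanisms are those of Lemma~\ref{lem-pay} with $D_i=W_i$ and with $D_i=\mathrm{conv}\,W_i$.

If the value of a solution $T$ is nondominated, then $b_i\in W_i$ for all $i\in T$. So both mechanisms select all of $T$, and their outputs are $1$-covering.

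For soundness, suppose that $\beta b_i\in W_i$ for some $\beta\geq1$, and let $T$ be a solution that witnesses this. Among the solutions that contain $i$ and have a value $\succeq b(T)$, let $T^*$ have a maximal value. If some solution $T'$ satisfied $b(T')\gg\beta\,b(T^*)$, then $i\notin T'$ by maximality, and
\[
b(T')\gg\beta\,b(T)\succeq\beta b_i+b(T\setminus\{i\}),
\]
contrary to the choice of $T$. So agent $i$ meets the condition of $\beta$-soundness. With $\beta=1$, this settles the first mechanism.

In the second mechanism, a selected bid is a convex combination $b_i=\sum_s\theta_sy_s$ of points of $W_i$. We have $\sum_s\theta_s\,\sigma(y_s,b_i)=\sigma(b_i,b_i)=k$, so $\sigma(y_s,b_i)\leq k$ for some $s$. Then $y_s\preceq kb_i$, and hence $kb_i\in W_i$. The output is therefore $k$-sound.
\end{proof}

The first mechanism shows that the losses in Theorems~\ref{th-five} and~\ref{th-exp} are entirely due to randomized lies. The second is optimal in the worst case for $\alpha=1$, by Theorem~\ref{th-lower}. By Theorem~\ref{th-exp}, allowing $\alpha$ to be polynomial in $k$ can improve its factor $k$ by at most $O(\log k\log\log k)$. We leave open whether some $\beta<k$ is achievable for all families $\mathcal F$ with an $\alpha$ that depends only on $k$.

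\appendix
\section{Appendix}

\noindent{\bf Proof of Lemma~\ref{lem-coin}:}
The argument is a local-to-global principle for convexity, in the spirit of the classical theorem of Tietze and Nakajima. Write $C=C_i$. Call two vectors \emph{close} if each is at most $1+\varepsilon$ times the other in every coordinate. By the MIR constraint, a fair coin between $y,y'\in C$ gives an agent of value $z$ an expected utility $\succeq z-(y+y')/2$. Hence
\begin{equation}\label{eq-local}
\mbox{if $y,y'\in C$ are close to $z$ and $z\succ(y+y')/2$, then $z\in C$.}
\end{equation}
Taking $y=y'$ and moving in small steps along a segment, we see that $C$ is an upper set. We may assume that $C$ is neither empty nor equal to $\Rp$. Then the function
\[
f(y):=\sup\{t>0:y/t\in C\}
\]
is positive and finite on $\Rp$. It is nondecreasing and satisfies $f(ty)=tf(y)$ for $t>0$, so it is continuous. Moreover $f(y)>1$ implies $y\in C$, and $y\in C$ implies $f(y)\geq1$.

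Fix $w$ with $f(w)=1$. Let $U\subseteq\Rp$ be an open box around $w$ in which any two points are close, and let $K:=\{y\in U:f(y)\geq1\}$. Let $y,y'\in K$ have the midpoint $\bar y$. For $t>1$ near $1$, the points $ty$ and $ty'$ lie in $C\cap U$, and $t^2\bar y$ lies in $U$. By (\ref{eq-local}), $t^2\bar y\in C$. Letting $t$ tend to $1$ gives $\bar y\in K$. So $K$ is closed under midpoints. It is also closed in $U$, and therefore it is convex.

For $y,y'$ near $w$, the points $y/f(y)$ and $y'/f(y')$ lie in $K$. So does their convex combination $(y+y')/(f(y)+f(y'))$. This means that $f(y+y')\geq f(y)+f(y')$. Thus $f$ is midpoint concave near $w$, and by continuity it is concave near $w$. By homogeneity, $f$ is concave near every point of $\Rp$. A locally concave function on a convex set is concave.

Finally, let $z\gg\sum_s\theta_sy_s$, a convex combination of points $y_s\in C$. Then
\[
f(z)>f\Big(\sum_s\theta_sy_s\Big)\geq\sum_s\theta_sf(y_s)\geq1,
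\]
and so $z\in C$. \hfill$\Box$

\end{document}
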